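# The Complexity of the Markup Equations in Multi-product Pricing under Mixed and Cross-nested Logit Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Prices under mixed logit (MMNL) demand are usually computed by solving the first-order conditions, or *markup equations*, with a fixed-point iteration. We show that solving these equations is itself a hard problem. This holds with zero costs, no constraints, one common price sensitivity, and at most two products per customer segment. The error for a product is measured by the partial derivative of the profit divided by that product's demand. Segment sizes are written in binary and may differ exponentially.

When all valuations lie between 2 and 7, solving the equations to a tolerance given in binary is complete for the class CLS = PPAD ∩ PLS, and approximating a local maximum to such a tolerance is PLS-hard. At inverse-polynomial tolerance the equations remain hard for the class UEOPL, which contains simple stochastic games and P-matrix linear complementarity.

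When valuations may be polynomially large, there is a sharp threshold. Pricing at cost has error exactly 1, and achieving any fixed error below 1 is UEOPL-hard.

The results on the equations extend to cross-nested logit models with equal price sensitivities, a large nest parameter, and the no-purchase option in every nest. On the positive side, we give a dimension-free bound on the time that a damped MMNL iteration needs to make the sales-weighted error small.

## 1 Introduction

Under the multinomial logit model, optimal prices are found by convex optimization. Under richer models the profit has many local maxima, and the usual response is to ask for less. One solves the first-order conditions, perhaps from several starting points or along a homotopy, and regards this step as easy.

Keller's thesis [12, Chapter 5] gives reasons to hope that it is provably easy. Keller writes the first-order conditions of a generalized extreme value (GEV) model as a fixed-point iteration whose matrices are sub-stochastic, as in discounted dynamic programming. He carries the iteration over to MMNL models by approximating them with cross-nested logit (CNL) models, and observes rapid convergence in both families. He leaves open whether a contraction argument explains this [12, Section 5.6.1].

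We study the question behind that one: can *any* algorithm solve these equations efficiently? Under standard assumptions on total search problems, none can.

### 1.1 Discrete Choice Models

A seller sets prices $z\in\mathbb R^n$ for $n$ products of zero cost. Segment $m$ has mass $\gamma_m>0$, considers a set $C_m$ of products, and has valuation $v_{im}$ for $i\in C_m$. Every product is considered by some segment. Put
$$Z_m=1+\sum_{j\in C_m}e^{v_{jm}-z_j},\qquad p_{im}=\frac{e^{v_{im}-z_i}}{Z_m},\qquad p_{0m}=\frac1{Z_m},\qquad R_m=\sum_{i}z_ip_{im},$$
with $p_{im}=0$ for $i\notin C_m$. For a parameter $\nu\in[0,1]$, define the segment shares, demands and profit by
$$Q_m=\frac{\gamma_mZ_m^{\nu}}{\sum_k\gamma_kZ_k^{\nu}},\qquad p_i=\sum_mQ_mp_{im},\qquad \Pi=\sum_mQ_mR_m .$$

The case $\nu=0$ is the MMNL model with unit price sensitivity. For $\nu=1/\mu>0$ we obtain the CNL model with generating function
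$$G(y)=\sum_m\gamma_m\Big(y_0^\mu+\sum_{j\in C_m}e^{v_{jm}}y_j^\mu\Big)^{1/\mu},\qquad y_0=1,\quad y_j=e^{-z_j/\mu}.$$
Here all products have the same price sensitivity, and the no-purchase option belongs to every nest.

An instance comes with a bound $V\ge1$, written in unary, such that $|v_{im}|\le V$ and $\sum_{j\in C_m}e^{v_{jm}}\le e^V$. All other data are rationals written in binary.

### 1.2 The Markup Equations

We have $\partial_iR_m=p_{im}(1+R_m-z_i)$ and $\partial_iQ_m=\nu Q_m(p_i-p_{im})$. Hence the *residual* of product $i$ is
$$r_i(z):=\frac{\partial_i\Pi}{p_i}=\zeta_i(z)-z_i,\qquad \zeta_i(z)=1+(1-\nu)\frac{\sum_mQ_mp_{im}R_m}{p_i}+\nu\Pi. \tag{1}$$
The *markup equations* are $z=\zeta(z)$. We call $z$ an *$\varepsilon$-solution* if $|r_i(z)|\le\varepsilon$ for every $i$.

The residual does not depend on the unit of money or on the size of the market. In the notation of [12, Proposition 5.2] it is $-\mathbf B(\mathbf S^{-1}\mathbf z-\mathbf w)$, the quantity that Keller's iterations drive to zero. Pricing at cost gives $r_i(0)=1$ for all $i$, so $z=0$ is always a 1-solution.

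### 1.3 Contributions

We use the classes of total search problems UEOPL ⊆ CLS = PPAD ∩ PLS [3, 5, 7]. The class CLS captures finding stationary points of general smooth functions on a box. The class UEOPL contains simple stochastic games, P-matrix linear complementarity, and fixed points of piecewise-linear contractions [7]. No polynomial-time algorithm is known for any of these.

**Theorem 1.1.** *Consider MMNL models in which each segment considers at most two products and all valuations lie in $[2,7]$.*

*(a) Finding an $\varepsilon$-solution, with $\varepsilon$ given in binary, is CLS-complete.*

*(b) Finding an $\varepsilon$-solution, with $1/\varepsilon$ given in unary, is UEOPL-hard.*

*(c) Finding a point within distance $\varepsilon$ of a local maximum, with $\varepsilon$ given in binary, is PLS-hard.*

With larger valuations, the difficulty begins at the first nontrivial tolerance.

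**Theorem 1.2.** *Fix any $\varepsilon\in(0,1)$. Finding an $\varepsilon$-solution is UEOPL-hard for MMNL models in which each segment considers at most two products and the valuations are polynomially bounded.*

Thus a polynomial-time method that always brings the residuals down from 1 to 0.99 would solve simple stochastic games in polynomial time. This applies to fixed-point iterations with any damping or preconditioning, to Newton's method, and to path-following.

**Corollary 1.3.** *Theorem 1.1(a), Theorem 1.1(b) and Theorem 1.2 also hold for the CNL models of Section 1.1. The nest parameter $\mu$ is exponentially large in the first case and polynomially bounded in the other two.*

The hard instances have segments of exponentially different sizes. For Theorems 1.1(b) and 1.2, the next result shows that products with very small demand are unavoidable. It concerns the Richardson form of Keller's iteration [12, Lemma 5.8].

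**Theorem 1.4.** *In any MMNL model of Section 1.1, let $z^0\in[0,V+1]^n$ and $z^{t+1}=z^t+r(z^t)/(12V)$. Then*
$$\sum_{t\ge0}\sum_ip_i(z^t)\,r_i(z^t)^2\le24V^2 .$$
*In particular, for $s>0$, one of the first $\lceil24V^2/(s\varepsilon^2)\rceil$ iterates has $|r_i|\le\varepsilon$ for every product whose demand is at least $s$.*

| Valuations | Tolerance | Required of | Result | Sec. |
|---|---|---|---|---|
| In $[2,7]$ | Binary | Every product | CLS-complete | 6 |
| In $[2,7]$ | Inverse polynomial | Every product | UEOPL-hard | 6 |
| Polynomial | Any fixed $\varepsilon<1$ | Every product | UEOPL-hard | 7 |
| Any | $\varepsilon=1$ | Every product | Solved by $z=0$ | 1.2 |
| Polynomial | Inverse polynomial | Sales-weighted mean square | Polynomial time | 4.3 |

Table 1: The markup equations under MMNL demand.

## 2 Literature Review: Local Methods and Their Complexity

The profit is concave in the market shares for the nested logit models of Li and Huh [16]. Gallego and Wang [9] treat product-specific sensitivities. Zhang, Rusmevichientong and Topaloglu [23] solve the pricing problem for GEV models with a common sensitivity and a separate no-purchase option. Corollary 1.3 shows that the last assumption matters even for finding a stationary point.

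For MMNL models, Hanson and Martin [10] introduced path-following, and Li et al. [17] use a multistart gradient method. The MMNL case of the map $\zeta$ is due to Morrow and Skerlos [18], and iterating it is standard in empirical industrial organization [2]. Global methods are polynomial for a fixed number of segments [19, 22]. Zhu, He and Tawarmalani [24] show that global optimization over a finite price grid is NP-hard. Hardness of the global problem says nothing about stationary points, and we know of no earlier hardness result for the markup equations.

Fearnley, Goldberg, Hollender and Savani [6] proved that finding a KKT point of a box-constrained quadratic program is CLS-complete. Kroer, Mehta and Nan [15] transfer this to markets for chores by passing to a quartic and realizing it as a fourth-order Taylor expansion. Section 6 follows the same plan. Both results concern high accuracy, and they do not give Theorem 1.1(b) or Theorem 1.2. For PLS-hardness of second-order points of general functions, see [13].

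Our coarse-tolerance reduction borrows three known devices. Simulating circuits with geometrically decreasing weights goes back to Krentel [14] and Schäffer and Yannakakis [20], and Šíma and Orponen [21] use related constructions in continuous symmetric networks. The consistency graph is that of Feige et al. [8]. Halving the time horizon is the idea behind downward self-reducibility of search problems [11]. Our task is to control *every* approximate stationary point, saddle points included.

## 3 Outline of the Proofs

Section 4 bounds the solutions, places the problem in CLS, and proves Theorem 1.4.

Section 5 studies quadratic programs in which each variable has a tolerance proportional to its own coefficients. We show that this problem is UEOPL-hard at inverse-polynomial relative tolerance (Theorem 5.2). The main tool is a *latch*, which passes a certificate from light variables to heavy ones. A latch can be stuck at a saddle point only if it holds a second, different certificate (Lemma 5.3).

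We then embed these programs in pricing problems in two ways. Section 6 perturbs a market whose profit has a degenerate maximum. Section 7 separates the prices widely, so that substitution between products outweighs the tolerance. Section 8 treats CNL models.

Throughout, $\sigma(t)=1/(1+e^{-t})$. Scaling all masses leaves $r$ unchanged, so in Sections 6 and 7 we use $\gamma_m$ in place of $Q_m$.

## 4 The First-order Optimality Conditions

### 4.1 Bounds on the Solutions

Let $\mathcal B=[0,V+2]^n$.

**Lemma 4.1.** *Every $\varepsilon$-solution with $\varepsilon<1$ lies in the interior of $\mathcal B$. On $\mathcal B$ we have $0\le R_m\le V$ and $1\le\zeta_i\le V+1$.*

*Proof.* Since $te^{-t}\le1/e$, for every $z$ we have
$$Z_m(R_m-V)=\sum_je^{v_{jm}-z_j}(z_j-V)-V\le1/e-V<0.$$
Also $R_m\ge\min(0,\min_jz_j)$. Both bounds pass to the average $\zeta_i-1$. So if the smallest price is at most 0, its residual is at least 1. A price of at least $V+2$ has residual at most $-1$. □

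**Lemma 4.2.** *The following hold on $\mathcal B$.*

*(i) In an MMNL model, changing each $v_{im}$ and each $\ln\gamma_m$ by at most $\rho\le1$ changes each residual by $O(V\rho)$.*

*(ii) For $\nu\le1/(V+1)$, the CNL and MMNL residuals differ by at most $5\nu V^2$.*

*Proof.* In (i), the numbers $R_m$ and their weights in (1) change by factors $e^{O(\rho)}$. In (ii), the weights are multiplied by $Z_m^\nu\in[1,e^{\nu(V+1)}]$. This moves the average of the $R_m$ by at most $V(e^{\nu(V+1)}-1)\le4\nu V^2$. The remaining terms in $\nu$ contribute at most $\nu V$. □

### 4.2 Membership in CLS

**Lemma 4.3.** *For the models of Section 1.1, finding an $\varepsilon$-solution is in CLS.*

*Proof.* On $\mathcal B$, the functions $\Pi$ and $\zeta$ can be evaluated to any precision in polynomial time. Their first two derivatives are at most $2^{\mathrm{poly}}$, and $p_i\ge2^{-\mathrm{poly}}$. An $\varepsilon$-solution is an approximate fixed point of $\zeta:\mathcal B\to\mathcal B$, so the problem is in PPAD [4].

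For PLS, take a grid of mesh $\Delta=2^{-\mathrm{poly}}$ in $\mathcal B$. Neighbors differ by one step in one coordinate, and the objective is $\Pi$ computed to within $\Delta^2$. If $|r_i|>\varepsilon$, a step in the direction of $r_i$ stays in $\mathcal B$ by Lemma 4.1. It gains at least $\varepsilon p_i\Delta-2^{\mathrm{poly}}\Delta^2$, which is positive for a fine enough grid. Finally, PPAD ∩ PLS = CLS [5]. □

### 4.3 Convergence of the Damped Iteration

*Proof of Theorem 1.4.* Let $\alpha=1/(12V)$. Each iterate is a convex combination of $z$ and $\zeta(z)$, so it stays in $[0,V+1]^n$. There $\rho_{im}=1+R_m-z_i$ satisfies $|\rho_{im}|\le V+1$. Differentiating twice and applying the Cauchy–Schwarz inequality,
$$h^\top\nabla^2R_m\,h=-\sum_ip_{im}(1+\rho_{im})h_i^2+2\Big(\sum_ip_{im}h_i\Big)\Big(\sum_ip_{im}\rho_{im}h_i\Big)\ge-7V\sum_ip_{im}h_i^2 .$$
During one step each price moves by at most $1/6$, so each $p_{im}$ grows by a factor of at most $e^{1/3}$. Since $7V\alpha e^{1/3}<1$, Taylor's theorem gives
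$$\Pi(z+\alpha r)-\Pi(z)\ge\frac\alpha2\sum_ip_ir_i^2 .$$
Sum over the steps and use $0\le\Pi\le V$. □

## 5 Quadratic Programs with Relative Tolerances

A *network* is a function $\Phi(x)=h^\top x+\frac12x^\top Jx$ on $[0,1]^n$, with $J$ symmetric. The *field* and the *load* of variable $i$ are
$$F_i(x)=h_i+\sum_jJ_{ij}x_j,\qquad W_i=|h_i|+\sum_j|J_{ij}|.$$
We delete variables of zero load. For $\eta\in(0,1]$, a point $x$ is an *$\eta$-KKT point* if, for all $i$,
$$x_i<1\Rightarrow F_i(x)\le\eta W_i,\qquad x_i>0\Rightarrow F_i(x)\ge-\eta W_i .$$

**Proposition 5.1** ([6]). *Finding an $\eta$-KKT point, with $\eta$ given in binary, is CLS-hard.*

The result of [6] uses an absolute tolerance. Dividing it by $\max_iW_i$ gives this form. An inverse-polynomial tolerance relative to the *largest* load can be met by gradient ascent. We show that a tolerance relative to each variable's own load behaves differently.

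**Theorem 5.2.** *Finding an $\eta$-KKT point, with $1/\eta$ given in unary, is UEOPL-hard, even if $J$ has zero diagonal.*

We reduce from the UEOPL-complete problem UniqueForwardEOPL+1 of Fearnley, Gordon, Mehta and Savani [7]. Its input is a circuit $S$ mapping bit strings to bit strings, and a circuit $T$ with values in $\{0,\dots,2^\ell-1\}$. Call a string $w$ *valid at time $s$* if $S(w)\ne w$ and $T(w)=s$. The zero string is valid at time 0. The task is to find either

- **(S1)** a string $w$, valid at some time $s$, such that $S(w)$ is not valid at time $s+1$; or
- **(S2)** two different strings that are valid at the same time.

### 5.1 Certificates

Take a circuit of $N$ NOR gates that reads all bits of $(s,w)$ and tests whether $w$ is valid at time $s$. Form a graph whose vertices are the correct assignments to the input and output wires of a single gate. For the output gate, keep only the accepting assignment. Join two vertices if they disagree on a wire. Let $U\ge N$ be the number of vertices.

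A vertex is *enabled* for $s$ if it agrees with the bits of $s$. A *certificate* for $s$ is an independent set of $N$ enabled vertices.

The vertices of each gate form a clique. So no independent set has more than $N$ vertices, and every vertex outside a certificate has a neighbor inside it. The certificates for $s$ correspond one-to-one to the strings valid at time $s$.

### 5.2 The Latch

Put $G=100U$, $H=10U(G+14)$ and $\eta=1/(6HU)$.

A latch reads an *input* $c_a$ and an *enabling variable* $e_a$ for each vertex $a$. It has its own variables $y_a$, a flag $t$, and *outputs* $o_a$. A latch of *scale* $\lambda$ adds to $\Phi$ the following expression, multiplied by $\lambda$:
$$\sum_ay_a\big(2c_a-1-H(1-e_a)\big)-H\sum_{\{a,b\}\text{ edge}}y_ay_b+Gt\Big(\sum_ay_a-N+\tfrac12\Big)+6\sum_ao_a(2y_a+2t-3).$$
The variables $y_a$ and $t$ occur in no other term. We require that the other terms containing any one $o_a$ have total absolute coefficient at most $4\lambda$.

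**Lemma 5.3.** *Consider an $\eta$-KKT point at which $e$ is the indicator of the vertices enabled for $s$. Let $c\in[0,1]^U$ be arbitrary.*

*(i) If $t>0$, the support of $y$ is a certificate for $s$.*

*(ii) Either $o=0$ (the latch is* off*), or $o$ is the indicator of a certificate for $s$ (the latch is* on*).*

*(iii) If $c$ is the indicator of a certificate $I$ for $s$ and the latch is off, then the support of $y$ is a certificate for $s$ different from $I$.*

*Proof.* Divide by $\lambda$. The loads of $y_a$, $t$ and $o_a$ are below $6HU$. So a field of at least 1 forces the value 1, and a field of at most $-1$ forces the value 0. The fields are
$$\begin{aligned}
F(y_a)&=2c_a-1+Gt+12o_a-H\Big(1-e_a+\sum_{b\sim a}y_b\Big),\\
F(t)&=G\Big(\sum_ay_a-N+\tfrac12\Big)+12\sum_ao_a,\\
F(o_a)&=6(2y_a+2t-3)+d_a,\qquad |d_a|\le4 .
\end{aligned}$$

(i) If $y_a>0$ then $F(y_a)>-1$, and so
$$1-e_a+\sum_{b\sim a}y_b<\frac{G+14}{H}=\frac1{10U}. \tag{2}$$
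Hence $Y=\{a:y_a\ge1/(10U)\}$ is independent and enabled. If $t>0$ then $F(t)>-1$, which gives $\sum_ay_a>N-0.63$. The vertices outside $Y$ contribute at most $0.1$ to this sum, so $|Y|=N$. Each vertex outside $Y$ then has a neighbor in $Y$, and (2) forces its value to be 0.

(ii) If $t<2/G$, then $F(o_a)<-1$ for every $a$, so $o=0$. If $t\ge2/G$, then part (i) gives $F(y_a)\ge1$ on $Y$, so $y=\mathbf 1_Y$. It follows that $F(t)\ge G/2$, so $t=1$. Then $F(o_a)\ge2$ on $Y$ and $F(o_a)\le-2$ elsewhere, so $o=\mathbf 1_Y$.

(iii) Suppose $t=0$. Then $F(y_a)\le-1$ outside $I$, so $y$ vanishes there. Consequently $F(y_a)=1$ on $I$. This gives $y=\mathbf 1_I$, which forces $t=1$, a contradiction. So $t>0$ and $Y$ is a certificate. If $Y=I$, then $F(y_a)\ge1$ on $Y$, and the latch is on as in part (ii). Therefore $Y\ne I$. □

A *chain* is a sequence of latches with scales $1,2,4,\dots$ and common enabling variables. The output of each latch is the input of the next, which reads it with coefficient $4\lambda$. The chain is on if its last latch is on.

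**Corollary 5.4.** *If a chain is enabled for $s$, receives a certificate for $s$, and is off, then we can read off a solution of type (S2).*

*Proof.* The first latch that is off receives a certificate. Apply Lemma 5.3(iii). □

### 5.3 Binary Search over Time

*Proof of Theorem 5.2.* We simulate a NOR gate with inputs $x,x'$ by a new variable $g$ and the term $\kappa g(2-4x-4x')$. The weight $\kappa>0$ is at least the total absolute coefficient of the other terms containing $g$. The load of $g$ is then at most $11\kappa$. For Boolean inputs, its field has the correct sign and absolute value at least $\kappa$. So the gate is correct at every $\eta$-KKT point at which its inputs are Boolean.

*The network.* We use $\ell$ chains. Put $\tau_0=0$ and let $w_0$ be the zero string. For $k=1,\dots,\ell$, chain $k$ is enabled for the time
$$s_k=\tau_{k-1}+2^{\ell-k}.$$
If it is on, let $\tau_k=s_k$ and let $w_k$ be the string that it certifies. Otherwise let $(\tau_k,w_k)=(\tau_{k-1},w_{k-1})$.

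A circuit $\mathcal C_k$ computes the enabling variables of chain $k$ from the outputs of the earlier chains. A last circuit $\mathcal C_{\ell+1}$ tests whether $S(w_\ell)$ is valid at time $\tau_\ell+1$. If so, it outputs the corresponding certificate, and otherwise it outputs 0. Its output is the input of every chain.

*The weights.* Every chain starts at scale 1. We may therefore assign the weights of $\mathcal C_{\ell+1}$ first, in reverse topological order. Then, for $k=\ell,\dots,1$, we make chain $k$ just long enough that its last scale exceeds the total coefficient with which its outputs are read, and we assign the weights of $\mathcal C_k$.

Each gate multiplies the sum of all absolute coefficients by at most a constant. Each chain multiplies it by at most a polynomial in $U$. So the coefficients have polynomially many bits, and the chains have polynomial length. No variable is squared.

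*Decoding.* Take an $\eta$-KKT point. Lemma 5.3(ii) holds for arbitrary inputs $c$. By induction on $k$, the circuit $\mathcal C_k$ is correct, chain $k$ has Boolean outputs, and $w_k$ is valid at time $\tau_k$. Hence $\mathcal C_{\ell+1}$ is also correct.

If $S(w_\ell)$ is not valid at time $\tau_\ell+1$, we have a solution of type (S1). Otherwise $\tau_\ell+1<2^\ell$, so some chain is off. For the last such chain $k$,
$$\tau_\ell+1=\tau_{k-1}+(2^{\ell-k}-1)+1=s_k .$$
This chain receives a certificate for $s_k$ and is off. Corollary 5.4 gives a solution of type (S2). □

## 6 Hardness with Bounded Valuations

**Proposition 6.1.** *From a network and a tolerance $\eta$, we can compute in polynomial time an MMNL model and a tolerance $\varepsilon\ge(\eta/2)^{O(1)}$ with the following properties. Each segment considers at most two products, all valuations lie in $[2,7]$, and every $\varepsilon$-solution yields an $\eta$-KKT point in polynomial time.*

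In this section $u_i=z_i-4$. A *market* is a finite set of segments. It *realizes* a monomial of degree $d$ if the degree-$d$ Taylor polynomial of its profit at $u=0$ is that monomial plus a constant.

### 6.1 A Market with a Degenerate Maximum

**Lemma 6.2.** *There is a one-product market, with two valuations in $(2,7)$, that realizes $-u^4$. Its profit $\phi$ satisfies $|\phi'(z)|\ge c_0|u|^3$ on $[0,10]$ for a constant $c_0>0$.*

*Proof.* We make the reciprocal of the demand convex, as in [1], with a second derivative that vanishes at the optimal price. Let $s=2e^{z-4}$ and
$$g(z)=s+39-\frac{27}{1+s},\qquad\text{so that}\qquad \frac1g=\frac{1+s}{(s+a_-)(s+a_+)},\quad a_\pm=20\pm\sqrt{388}.$$
Since $0<a_-<1<a_+$, the function $1/g$ is a positive combination of the two logit demands
$$\frac{a_\pm}{s+a_\pm}=\sigma\big(4+\ln(a_\pm/2)-z\big).$$
Their valuations are about $2.11$ and $6.99$. Direct differentiation gives $g(4)=32$, $g'(4)=8$ and
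$$g''=\frac{s(s-2)^2(s+7)}{(1+s)^3}.$$
The profit $\phi=z/g$ therefore satisfies
$$\phi'(z)=\frac{g-zg'}{g^2}=-\frac1{g(z)^2}\int_4^zt\,g''(t)\,dt .$$
The function $g''$ is positive except for a double zero at 4. So $\phi'$ is $-u^3$ times a positive continuous function on $[0,10]$. Rescaling the masses completes the proof. □

### 6.2 Realizing the Other Monomials

Masses must be positive, so the signs need some care.

**Lemma 6.3.** *Each of $\pm u$, $\pm u^2$, $\pm u^3$, $\pm u_1u_2$ and $-u_1^2u_2$ is realized by a market with valuations in $(2,7)$ and at most two products per segment.*

*Proof.* Consider a one-product segment, and let $q=\sigma(v-4)$. The first three derivatives of its profit at $z=4$ are polynomials in $q$ of degrees exactly 2, 3 and 4, all divisible by $q$. We claim that these vectors of derivatives, for $v\in(2,7)$, generate $\mathbb R^3$ as a convex cone.

If not, some nonzero linear combination of the three polynomials is nonnegative on the corresponding open interval of $q$. All three derivatives vanish for the market of Lemma 6.2. So the combination vanishes at both values of $q$ used there, and by nonnegativity both zeros are double. It also vanishes at $q=0$. This gives five zeros of a nonzero polynomial of degree at most four, which proves the claim. Hence any cubic in one variable is, up to a constant, the Taylor polynomial of a market.

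For a two-product segment with choice probabilities $(q_0,q_1,q_2)$ at $u=0$, put $\rho=1-4q_0$. Differentiating $\partial_{12}R=p_1p_2(2+2R-z_1-z_2)$ gives
$$(\partial_{12}R,\ \partial_{112}R,\ \partial_{122}R)=q_1q_2\,\big(2\rho,\ (6q_1-2)\rho-1,\ (6q_2-2)\rho-1\big).$$
The probabilities $(\frac12,\frac14,\frac14)$ and $(\frac18,\frac18,\frac34)$ give positive multiples of
$$A=(-2,-\tfrac12,-\tfrac12)\qquad\text{and}\qquad A'=(1,-\tfrac{13}8,\tfrac14).$$
The valuations $4+\ln(q_i/q_0)$ lie in $(2,7)$. The first coordinates of $A$ and $A'$ have opposite signs, and $A+2A'=(0,-\frac{15}4,0)$. Cancelling the one-variable terms by the first part realizes $\pm u_1u_2$ and $-u_1^2u_2$. □

These markets are fixed once and for all. Positive spanning is an open condition, so the auxiliary one-product valuations may be taken rational. All parameters can then be chosen to be computable to $k$ bits in time polynomial in $k$.

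### 6.3 Replacing the Box by a Quartic

*Proof of Proposition 6.1.* Let $\theta=\min(\eta/2,\theta_0)$ for a small absolute constant $\theta_0$. Put
$$K=\lceil2\log_2(1/\theta)\rceil,\qquad \Lambda=C_1/\theta,\qquad \delta=\theta^{c},\qquad\varepsilon=\delta^4,$$
where $C_1$ and $c$ are large absolute integer constants.

For each network variable $i$, introduce variables $y_{i0},\dots,y_{iK}$. Write $\hat x_i=(1+y_{i0})/2$, and define
$$P(y)=2\Phi(\hat x)-\Lambda\sum_iW_i\Big[\sum_{k=1}^K(y_{i,k-1}^2-y_{ik})^2+y_{iK}^4\Big].$$
The quartic terms of $P$ are $-\Lambda W_iy_{ik}^4$, one for each variable. Its cubic terms are $2\Lambda W_iy_{i,k-1}^2y_{ik}$. The monomials containing $y_{ik}$ have total absolute coefficient $O(\Lambda W_i)$.

*The model.* Create a product with price $z_{ik}=4-\delta y_{ik}$ for each variable. Written in terms of $u=-\delta y$, each nonconstant monomial of $\delta^4P$ is a positive multiple of one realized in Lemma 6.2 or Lemma 6.3. Include that multiple of the corresponding market. Thus a monomial of $P$ of degree $d$ and coefficient $a$ receives mass $O(|a|\delta^{4-d})$.

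We may take $V=8$. By Lemma 4.2(i), we can round the parameters to polynomially many bits while changing the residuals by at most $\delta^4$. It therefore suffices to analyze a $2\delta^4$-solution of the unrounded model. At such a point,
$$|\partial\Pi/\partial z_{ik}|=O(\Lambda W_i\delta^4).$$

*Localization.* By Lemma 4.1, all prices lie in $[0,10]$. Let $\bar u=\|u\|_\infty$, and consider a product that attains this maximum. A market realizing a monomial of degree $d$ has gradient $O(\bar u^{d-1})$. So Lemma 6.2 gives
$$c_0\bar u^3=O(\delta^3+\delta^2\bar u+\delta\bar u^2).$$
Hence $\|y\|_\infty\le C$ for an absolute constant $C\ge1$ that does not depend on $C_1$ or $c$.

By Taylor's theorem, the first and second derivatives of $\delta^{-4}\Pi-P$ in the variables $y_{i0},\dots,y_{iK}$ are $O(\Lambda W_i\delta)$ on this region. In particular, $|\partial P/\partial y_{ik}|=O(\Lambda W_i\delta)$.

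Fix $i$ and drop it from the notation. Put $e_k=y_{k-1}^2-y_k$ for $1\le k\le K$, and $e_{K+1}=y_K^2$. For some $\beta=O(\delta)$, the last estimate reads
$$|e_k-2y_ke_{k+1}|\le\beta\quad(1\le k\le K),\qquad\Big|\frac{F(\hat x)}{\Lambda W}-4y_0e_1\Big|\le\beta. \tag{3}$$

Call a quantity *negligible* if its absolute value is at most $\theta^{-O(1)}(\delta+e^{-1/\theta})$, with an exponent that does not depend on $c$. Factors $O(1)^K$ preserve this property. We choose $c$ large and then $\theta_0$ small, so that each negligible quantity below is at most $\theta^4$.

*Claim 1: the negative part of each $e_k$ is negligible.* We have $e_{K+1}\ge0$. Suppose $e_{k+1}\ge-\xi$ with $\xi\ge0$. If $y_k<0$, then $e_k>0$ by definition. If $y_k\ge0$, then (3) gives $e_k\ge-2C\xi-\beta$. The claim follows by backward induction.

*Claim 2: if $|y_0|\le1-\theta$, then $y_K$ and all the $e_k$ are negligible.* We have $y_k=y_{k-1}^2-e_k$. If $y_k<0$, then also $-y_k\le e_k\le2y_ke_{k+1}+\beta$. By Claim 1, in both cases $|y_k|\le y_{k-1}^2+\xi$ for a negligible $\xi\ge0$. Induction gives
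$$|y_k|\le(1-\theta)^{2^k}+4^k\xi .$$
Since $(1-\theta)^{2^K}\le e^{-1/\theta}$, the value $y_K$ is negligible. Now apply $|e_k|\le2C|e_{k+1}|+\beta$ backward from $e_{K+1}=y_K^2$.

*Claim 3: $|y_0|<1+\theta$.* Suppose not. Since $|F(\hat x)|\le CW$, (3) gives $|e_1|\le\theta$ when $C_1$ is large. If $|y_{k-1}|\ge1+\theta$ and $|e_k|\le\theta$, then
$$y_k\ge(1+\theta)^2-\theta\ge1+\theta,\qquad |e_{k+1}|\le(\theta+\beta)/2\le\theta.$$
At $k=K$ this contradicts $e_{K+1}=y_K^2>1$.

*Decoding.* Set $x_i=1$ if $y_{i0}>1-\theta$, set $x_i=0$ if $y_{i0}<-1+\theta$, and set $x_i=\hat x_i$ otherwise. By Claim 3, $\|x-\hat x\|_\infty\le\theta$.

If $x_i<1$, the positive part of $y_0e_1$ is negligible, by Claim 1 or Claim 2. Then (3) gives $F_i(\hat x)\le\theta W_i$, and so $F_i(x)\le2\theta W_i\le\eta W_i$. The case $x_i>0$ is symmetric. □

### 6.4 Stationary Points and Local Maxima

*Proof of Theorem 1.1.* Part (a) follows from Propositions 5.1 and 6.1 and Lemma 4.3. Part (b) follows from Theorem 5.2 and Proposition 6.1.

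For (c), we reduce from finding a cut that no single vertex move improves, in a graph with positive integer weights $w_{ij}$. This problem is PLS-complete [20]. Apply the construction above to
$$\Phi(x)=\sum_{\{i,j\}}w_{ij}(x_i+x_j-2x_ix_j)+\tfrac14\sum_i(x_i^2-x_i),\qquad\eta=\frac1{2\max_iW_i}.$$
Consider a local maximum of the profit, and suppose that $|y_{i0}|\le1-\theta$ for some $i$. In the variables belonging to $i$, take the direction $d_0=1$, $d_k=2y_{k-1}d_{k-1}$. Its entries are at most $(2C)^K$ in absolute value. The derivatives of $e_1,\dots,e_K$ along $d$ vanish. So the second derivative of $\sum_ke_k^2$ along $d$ is
$$8y_K^2d_K^2+4\sum_{k=1}^{K+1}e_kd_{k-1}^2,$$
which is negligible by Claim 2.

The second derivative of $2\Phi(\hat x)$ along $d$ is $1/4$, and $\Lambda W_i=O(\theta^{-2})$. Hence the second derivative of $\delta^{-4}\Pi$ along $d$ is at least $1/4-O(\theta^2)$. It stays positive when the parameters are rounded to sufficiently many bits. This contradicts maximality.

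Therefore $|y_{i0}|>1-\theta$ for all $i$, and $x$ is Boolean. It can be read from any point within $\varepsilon=\delta^4$ of the maximum. The $\eta$-KKT conditions bound the gain from moving a vertex by $3/4$. This gain is an integer, so the cut is locally optimal. □

## 7 Hardness at Every Tolerance below One

Theorem 1.2 follows from Theorem 5.2 and the next proposition.

**Proposition 7.1.** *Fix $\varepsilon\in(0,1)$. From a network with $n$ variables and zero diagonal, and a tolerance $\eta$, we can compute an MMNL model in time polynomial in the size of the network and in $1/\eta$. Each segment considers at most two products, $V$ is polynomial in $n/\eta$, and every $\varepsilon$-solution yields an $\eta$-KKT point in polynomial time.*

Put $z_0=0$ for the no-purchase option. Then
$$\partial_i\Pi=p_i+T_i,\qquad T_i=\sum_m\gamma_m\sum_{j\ge0}p_{im}p_{jm}(z_j-z_i).$$
We call $T_i$ the *pull* on product $i$: customers who hesitate between two options pull the two prices toward each other. At an $\varepsilon$-solution,
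$$-2p_i<T_i<0 . \tag{4}$$
When prices are far apart, the individual pulls are much larger than $p_i$. Condition (4) then forces them to balance accurately.

### 7.1 The Construction

Let $L=\lceil C(n/\eta)^2\rceil$, where $C$ is a large constant depending on $\varepsilon$. Put $\omega=L^2$ and $B=100n$. Terms written $o(1)$ tend to zero as $C\to\infty$, uniformly in the network.

There are products $1,\dots,n$ and an *anchor* product $A=n+1$. In this section $u_i=z_i-i\omega$, so that $u_0=0$.

A *band* $(i,j)$ with profile $f\ge0$ is a family of segments indexed by $k\in\mathbb R$, with density $f(k)/|i-j|$. If $j=0$, segment $k$ considers only product $i$ and values it at $i\omega+k$. Otherwise it considers $i$ and $j$, with valuations $i\omega+2L+k$ and $j\omega+2L$. We use the following bands, whose profiles vanish outside the stated ranges.

1. For $1\le i<j\le n$, the band $(i,j)$ has $f_{ij}(k)=2|J_{ij}|-J_{ij}k/L$ on $[-2L,2L]$.
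2. For $1\le i\le n$, the band $(i,A)$ has $f_{iA}(k)=BW_i$ on $[-i\omega-L,\,2L]$.
3. For $1\le i\le n$, the band $(i,0)$ has $f_{i0}(k)=4BW_i$ on $(L,6L]$, and
$$f_{i0}(k)=BW_i-h_i+\sum_{j=1}^n\Big(2|J_{ij}|\operatorname{sgn}(j-i)-J_{ij}\frac kL\Big)\qquad\text{on }[0,L].$$

On $[0,L]$, the last profile lies between $(B-3)W_i$ and $(B+3)W_i$, and its slope is at most $W_i/L$ in absolute value.

We add one *anchor segment*. It considers only $A$ and values it at $A\omega$. Its mass is $9^{2L}$ times the total mass of the bands.

To obtain a finite model, cut each band into intervals of length $1/L$ and put the mass of each interval at its left end. This leaves polynomially many segments, with rational data. Each choice probability changes by a factor $1+O(1/L)$. The same is then true of each demand and each pull contributed by a band, so we compute with integrals and absorb this factor in the error terms.

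We may take $V=A\omega+2L+1$. By Lemma 4.1, all prices of an $\varepsilon$-solution lie in $(0,(n+2)\omega)$.

### 7.2 Estimates for a Band

In the band $(i,j)$, the pull of option $j$ on product $i$ is
$$\frac{z_j-z_i}{|i-j|}\int f(k)\,\sigma'(u_i-u_j-k)\,\chi(k)\,dk, \tag{5}$$
and the pull of $i$ on $j$ is its negative. Here $\chi=1$ if $j=0$. Otherwise $\chi(k)$ is the squared purchase probability of segment $k$.

In a two-product band, the no-purchase option also pulls both prices down. We call this the *leak*. If $u_j\le L$, the no-purchase probability is at most $e^{-L}$. Prices are $L^{O(1)}$, and the bands containing a product $i\le n$ have total mass $L^{O(1)}W_i$. So, once all $u_j\le L$, ignoring $\chi$ and the leaks changes $T_i$ by at most $L^{O(1)}e^{-L}W_i$.

The bands of the first kind exert, through (5), a total absolute pull on product $i$ of at most
$$4(n+2)\,\omega W_i\le0.12\,\omega BW_i. \tag{6}$$

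Finally, for $i\le n$ and $u_i\ge-L$,
$$p_i=O(LBW_i)\,\sigma(6L-u_i). \tag{7}$$
Indeed, the band $(i,A)$ contributes at most $BW_i\ln(1+e^{4L-u_i})$, and $\ln(1+e^t)\le2(1+\max(t,0))\sigma(t)$. The other bands containing $i$ have total mass $O(LBW_i)$ and value $i$ at no more than $i\omega+6L$.

### 7.3 Locating the Solutions

*Proof of Proposition 7.1.* Let $z$ be an $\varepsilon$-solution.

*Step 1: $-L/2\le u_A\le0$.* A band segment buys $A$ with probability at most $\sigma(2L-u_A)\le e^{2L}\sigma(-u_A)$. So the bands account for at most a fraction $9^{-L}$ of the demand for $A$. By (1),
$$r_A=1-z_A\sigma(u_A)+o(1).$$
Hence $(1-\varepsilon)/2\le z_A\sigma(u_A)\le2$. The upper bound gives $u_A\le0$. The lower bound gives $e^{u_A}\ge(1-\varepsilon)/(2A\omega)\ge e^{-L/2}$.

*Step 2: $u_i<L$ for $1\le i\le n$.* Suppose $u_i\ge L$, and put $\vartheta=\sigma(6L-u_i)$. We have
$$\int_L^{6L}\sigma'(u_i-k)\,dk=\sigma(u_i-L)\,\vartheta\,(1-e^{-5L})\ge\big(\tfrac12-o(1)\big)\vartheta .$$
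So the band $(i,0)$ pulls down by at least $(2-o(1))\,\omega BW_i\vartheta$.

If $u_i\le5L$, then $\vartheta=1-o(1)$. By Step 1, (5) and (6), the upward pulls total at most $(1.12+o(1))\,\omega BW_i\vartheta$.

If $u_i>5L$, each two-product segment buys $i$ with probability at most $e^{4L-u_i}\le2e^{-L}\vartheta$. The upward pulls then total $o(1)\,\omega BW_i\vartheta$.

In both cases $T_i\le-\frac12\omega BW_i\vartheta$. Since $\omega=L^2$, this contradicts (4) and (7).

*Step 3: $u_i>-\sqrt L$ for $1\le i\le n$.* By Steps 1 and 2, we may now ignore $\chi$ and the leaks. Suppose $u_i\le-\sqrt L$. Since $z_i>0$, the number $u_i-u_A$ lies at least $L/2$ inside the support of $f_{iA}$. So the anchor pulls up by at least $(1-o(1))\,\omega BW_i$.

The band $(i,0)$ pulls down by $O(\omega BW_ie^{-\sqrt L})$. Together with (6), this gives $T_i>0$, contradicting (4).

*Step 4: decoding.* Set $x_i=0$ if $u_i\le\sqrt L$, set $x_i=1$ if $u_i\ge L-\sqrt L$, and set $x_i=u_i/L$ otherwise. Then $|u_i-Lx_i|\le\sqrt L$.

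The factor in front of (5) is now $\omega\operatorname{sgn}(j-i)\,(1+O(1/L))$. In each two-product band, the profile is linear within distance $L/2$ of $u_i-u_j$. The kernel $\sigma'$ is a symmetric probability density with exponential tails. Writing $\bar f_i=\int f_{i0}(k)\sigma'(u_i-k)\,dk$, we obtain
$$\begin{aligned}
\frac{T_i}{\omega}&=BW_i+\sum_{j=1}^n\Big(2|J_{ij}|\operatorname{sgn}(j-i)+J_{ij}(x_j-x_i)\Big)-\bar f_i+O\Big(\frac{BW_i}{\sqrt L}\Big)\\
&=F_i(x)+f_{i0}(Lx_i)-\bar f_i+O\Big(\frac{BW_i}{\sqrt L}\Big).
\end{aligned}$$
By (4) and (7), $T_i/\omega=O(BW_i/L)$. Therefore
$$F_i(x)=\bar f_i-f_{i0}(Lx_i)+O(BW_i/\sqrt L). \tag{8}$$

Suppose $x_i>0$. Then the kernel puts mass $O(e^{-\sqrt L})$ outside $[0,6L]$. On that interval,
$$f_{i0}(k)\ge f_{i0}(Lx_i)-W_i|k-Lx_i|/L .$$
So (8) gives $F_i(x)\ge-O(BW_i/\sqrt L)$.

Suppose $x_i<1$. Then the kernel puts mass $O(e^{-\sqrt L})$ on $k>L$. For $k\le L$,
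$$f_{i0}(k)\le f_{i0}(Lx_i)+W_i|k-Lx_i|/L .$$
So (8) gives $F_i(x)\le O(BW_i/\sqrt L)$.

Since $B/\sqrt L\le100\eta/\sqrt C$, the point $x$ is an $\eta$-KKT point when $C$ is large. □

## 8 The Cross-nested Logit Model

Keller [12, Theorem 5.11] approximates an MMNL model at one price vector by a CNL model with large nest parameters, in order to transfer an algorithm from CNL to MMNL. Lemma 4.2(ii) is a uniform approximation of the same kind. We use it to transfer hardness in the other direction.

*Proof of Corollary 1.3.* Membership in CLS is Lemma 4.3. By Lemma 4.1, every CNL solution of tolerance below 1 lies in $\mathcal B$, where Lemma 4.2(ii) applies.

For Theorem 1.1(a) and (b), take the MMNL instance with tolerance $\varepsilon$ and put $\nu=\varepsilon/(10V^2)$. An $\varepsilon/2$-solution of the CNL model is an $\varepsilon$-solution of the MMNL model.

For Theorem 1.2, take the MMNL instance for the tolerance $(1+\varepsilon)/2$ and a rational $\nu$ between $(1-\varepsilon)/(20V^2)$ and $(1-\varepsilon)/(10V^2)$. An $\varepsilon$-solution of the CNL model is a $(1+\varepsilon)/2$-solution of the MMNL model. □

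## 9 Conclusions

Giving up global optimality does not make mixed logit pricing tractable in the worst case. At high accuracy, the markup equations are as hard as finding a stationary point of a general smooth function, even for valuations between 2 and 7. For polynomially large valuations, any fixed improvement on the residual of pricing at cost is UEOPL-hard. Unless UEOPL has polynomial-time algorithms, the sub-stochastic structure of Keller's iteration therefore cannot give a polynomial bound on the time to make every residual small, in either MMNL or CNL models. Under MMNL demand, the damped iteration does make the sales-weighted residual small, at a rate that depends only on $V$.

Three questions remain open. At coarse tolerance, we do not know where the problem lies between UEOPL and CLS. We have not shown hardness when the valuations and the tolerance are both absolute constants. Finally, our CNL instances place the no-purchase option in every nest. The case of a separate no-purchase option with unequal price sensitivities is not covered.
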